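# Order-Optimal Dither for the Oversampled Acquisition of Bandlimited Stationary Signals with Uniform ADCs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the acquisition of a bandlimited stationary signal by a pre-sampling filter, a dithered uniform analog-to-digital converter (ADC) with $K=2^b-1$ thresholds, and a linear shift-invariant recovery filter, at $r\ge1$ times the Nyquist rate. For independent triangular dither and negligible overload, the known minimum time-averaged mean-squared error (TMSE) has order $1/(rK^2)$. We model saturation exactly and also optimize over all stationary signal-independent dithers. In the worst case over inputs with a given spectrum and crest factor at most $\eta$, where $\eta\ge2$, the minimum TMSE is
$$\min\{r^{-1}K^{-2},\;r^{-2}K^{-4/3}\}$$
up to factors depending only on the spectrum and on $\eta$. For Gaussian inputs, we determine the minimum within a factor of order $\sqrt{\ln(2^br)}$, and show that its order is exactly $\ln(2r)/r^2$ for fixed $b$.

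## 1. Introduction

A conventional acquisition system filters an analog signal, samples it uniformly, adds a dither, and applies a uniform scalar quantizer. A linear filter then recovers the signal. The basic design question is how small the error can be for a given sampling rate and resolution.

Filters surrounding a quantizer were optimized under an additive noise model in [2], and the limits under arbitrary source coding were found in [3]. Task-based versions of the problem appear in [4], [5]. Our starting point is the work of Neuhaus et al. [1], who derived the optimal filters and the minimum TMSE in closed form. They assume that overload is negligible and that the dither is independent and identically distributed (i.i.d.) with a triangular density. This makes the quantization error white [6], [7], so their TMSE decays as $1/r$ in the oversampling ratio $r$. This is the rate usually associated with linear recovery [8].

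Faster decay is known for other architectures. Thao and Vetterli obtained $1/r^2$ by consistent reconstruction and proved a lower bound of that order [9]. Closest to our construction, Cvetković, Daubechies, and Logan [10] attain $1/r^2$ with one bit and a sinusoidal dither, by interpolating from the signal-dependent crossing times. Both decoders are nonlinear. Sigma-delta modulation is more accurate still [11], but it feeds the quantizer output back into the analog signal path.

In this work, we keep the architecture of [1], remove the assumption of negligible overload, and make the dither a design variable. For sampling at or above the Nyquist rate, we find the order of the minimax TMSE over bounded inputs, jointly in $r$ and $b$. It is smaller than the minimum in [1] by a factor of order $\max\{1,r2^{-2b/3}\}$. In particular, $1/r^2$ needs neither feedback nor a nonlinear decoder. For Gaussian inputs, we obtain the same law up to a logarithmic factor, which we identify for fixed $b$. To our knowledge, the attainability of $1/r^2$ in this architecture and the exponent $4/3$ are new.

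Several of our tools are borrowed. The construction uses the sinusoidal reference of [10], the classical Fourier analysis of pulse-width modulation [12], and a noise-shaping filter from [11], which we run offline. The lower bounds use diagonal polynomial expansions [13], which were applied to a related finite-dimensional problem in [14], and a large-sieve argument in the spirit of [15].

Throughout, $\mathrm j$ is the imaginary unit and $\phi$ is the standard normal density. The positive constants $c,C$ may change from line to line. They never depend on $r$, $b$, or the system.

## 2. System Model

### 2.1 Acquisition System

We measure time in Nyquist intervals, so the sampling rate is $r\ge1$. The input $x(t)$ is real, stationary, and zero-mean, with variance $\sigma^2>0$. Its power spectral density (PSD) $S$ is supported in $[-\frac12,\frac12]$.

A real filter with frequency response $H$, where $\int|H|^2S<\infty$, produces $y(t)$. The ADC output is
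$$z_n=q\big(y(n/r)+w_n\big),\qquad q(v)=\frac\Delta2\sum_{|i|\le (K-1)/2}\operatorname{sign}(v-i\Delta),\tag{1}$$
with $K=2^b-1$ and $\operatorname{sign}(0)=1$. This is the $b$-bit mid-rise quantizer with step $\Delta$. Its output saturates at $\pm W$, where $W=K\Delta/2$. It is *overloaded* when its input exceeds $2^{b-1}\Delta$ in magnitude. The dither $(w_n)$ may be any strictly stationary sequence independent of $x$.

### 2.2 Problem Formulation

The recovered signal and its error are
$$\hat x(t)=\sum_n g(t-n/r)z_n,\qquad \mathrm{TMSE}=r\int_0^{1/r}\mathbb E|\hat x(t)-x(t)|^2dt.\tag{2}$$
Here $g\in L^2(\mathbb R)$ is real, with Fourier transform $G$, and the series must converge in the norm defining the TMSE. A *system* is a choice of $H$, $g$, $\Delta$, and the dither law.

Let $\mathcal X(S,\eta)$ be the set of stationary zero-mean inputs with PSD $S$ and $|x(t)|\le\eta\sigma$ almost surely. We study
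$$D_\eta=\inf_{\text{systems}}\ \sup_{x\in\mathcal X(S,\eta)}\mathrm{TMSE},$$
and the infimum $D_{\rm G}$ of the TMSE for the Gaussian input with PSD $S$. Apart from $\sigma^2$, the PSD enters our bounds only through
$$m=\sigma^{-2}\int\min\{S(f),\sigma^2\}\,df\in(0,1],$$
which equals one for a rectangular PSD.

## 3. Uniform ADC Based Acquisition with Optimized Dither

We give the system and its optimality properties in Subsection 3.1, and compare them with [1] in Subsection 3.2.

### 3.1 Order-Optimal Dither and Filters

Let $r\ge\max\{28,K^{2/3}\}$, and let $A$ bound the input amplitude. Put
$$M=2\lfloor r/4\rfloor,\qquad f_c=r/M\in[2,3],\qquad \vartheta_n=2\pi n/M.$$
The dither compares a subset of the samples with a sinusoid of frequency $f_c$ and drives the other samples into saturation. In the relevant amplitude range, the density of this subset is proportional to the absolute slope of the sinusoid.

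To define the subset, set $v_n=0$ for $n<0$. For $0\le n<M/2$, let
$$\tilde v_n=\tfrac23\max\{\sin\vartheta_n,\tfrac12\}+\tfrac43v_{n-1}-\tfrac13v_{n-4},\qquad \beta_n=\mathbb 1\{\tilde v_n\ge\tfrac12\},\qquad v_n=\tilde v_n-\beta_n.\tag{3}$$
Extend $\beta_n$ with period $M/2$. Let $s_n=(-1)^{\lfloor 2n/M\rfloor}$, and let $U_n$ be i.i.d. uniform on $[-\frac12,\frac12]$. Fix a function $g_0$ whose Fourier transform $G_0$ is real, even, and smooth, equals one on $[-0.6,0.6]$, and vanishes outside $[-0.9,0.9]$. The system is
$$H=\frac1{2A},\qquad W=\frac{K^{2/3}}{3r},\qquad g=\frac{3\pi A}{2rW}\,g_0,\qquad
w_n=\begin{cases}-\cos\vartheta_n+\Delta U_n,&\beta_n=1,\\ 2s_n,&\beta_n=0.\end{cases}\tag{4}$$

**Proposition 1.** *Let $r\ge\max\{28,K^{2/3}\}$. For every real function $x$ with spectrum in $[-\frac12,\frac12]$ and $\sup|x|\le A$, the system (4) satisfies*
$$\sup_t\ \mathbb E|\hat x(t)-x(t)|^2\le\frac{CA^2}{r^2K^{4/3}},$$
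*where $C$ is an absolute constant.*

*Proof.* See Appendix A. ∎

The input class is shift-invariant, so the bound also holds for every delay of the dither. A delay uniform on $\{0,\dots,M-1\}$ makes the dither stationary.

Our main result shows that no other filters or dither improve this order. Define
$$\Psi=\min\Big\{\frac1{rK^2},\ \frac1{r^2K^{4/3}}\Big\}.$$

**Theorem 1.** *For every PSD $S$ supported in $[-\frac12,\frac12]$ and all $r\ge1$, $b\ge1$, and $\eta\ge2$,*
$$c\,\sigma^2\Psi\le D_\eta\le C\eta^2\sigma^2\Psi,\tag{5}$$
*where $C$ is absolute and $c$ depends only on $m$. Moreover, a system that is almost surely not overloaded for every input in $\mathcal X(S,\eta)$ has worst-case TMSE at least*
$$c\,\sigma^2\min\Big\{\frac1{rK^2},\ \frac1{r^2K}\Big\}.\tag{6}$$

*Proof.* See Appendix B. ∎

A Gaussian input is unbounded, and this costs a logarithmic factor. Put $\Lambda=\ln(2^br)$.

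**Theorem 2.** *For every PSD $S$ supported in $[-\frac12,\frac12]$ and all $r\ge1$ and $b\ge1$,*
$$c\left(\frac{\Lambda}{r^2K^2}+\frac{\sqrt{\Lambda\ln(1+K^{4/3}/r^2)}}{rK^2}\right)\le\frac{D_{\rm G}}{\sigma^2}\le C\Lambda\Psi,\tag{7}$$
*where $C$ is absolute and $c$ depends only on $m$.*

*Proof.* See Appendix C. ∎

Since $\ln(1+X^2)\ge c\min\{1,X^2\}$, the lower bound in (7) is at least $c\sqrt\Lambda\,\Psi$. The two bounds have the same order in two regimes:

- For fixed $b$, both have order $\ln(2r)/r^2$.
- For $K\ge r^{3/2+\delta}$ with fixed $\delta>0$, both have order $\Lambda/(rK^2)$.

### 3.2 Discussion

For $r\ge1$, the minimum in [1, Thm. 1] equals the minimum of $\int Sn_0/(|H|^2S+n_0)$ subject to $\int|H|^2S=1$. Here $n_0=\kappa/r$, where $\kappa$ is the quantizer's noise-to-signal ratio in that model, and $\kappa\ge4^{-b}$ for loading factors of at least one. By the Cauchy–Schwarz inequality, this minimum is at least
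$$\frac{\kappa}{r+\kappa}\Big(\int\sqrt S\Big)^2.$$
Theorem 1 therefore shows that the order found in [1] is optimal while $r=O(K^{2/3})$. Beyond that point, it can be lowered by a factor of order $r/K^{2/3}$, and by no more. For a fixed PSD, the pre-sampling filter affects only the constant, since a constant $H$ attains (5).

The exponent $4/3$ results from balancing two errors. A narrow ADC range leaves few samples unsaturated, and the granular error has order $W/(rK^2)$. However, the two corners of the saturation characteristic are aliased by sampling, which contributes $1/(r^4W^2)$. The best range is thus of order $K^{2/3}/r$. By (6), overload is necessary: for $r\ge K$, avoiding it costs at least a factor of order $K^{1/3}$.

The results have limits. Unlike [1], we give orders rather than exact constants, and we make no claim for sub-Nyquist sampling. The constants are not optimized, so the gain concerns large oversampling ratios. The dither is assumed to be generated exactly. The worst-case input in Theorem 1 depends on $H$ and is not ergodic, whereas Theorem 2 concerns one fixed ergodic input.

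## 4. Conclusion

For bandlimited inputs with bounded crest factor, sampled at or above the Nyquist rate, we determined the order of the minimax TMSE of a saturating uniform ADC with linear shift-invariant filters and arbitrary stationary dither. Once $r$ exceeds the order of $2^{2b/3}$, a dither that deliberately overloads the ADC improves the decay from $1/r$ to $1/r^2$. For Gaussian inputs, a gap of at most order $\sqrt\Lambda$ remains outside the two regimes listed after Theorem 2.

## Appendix A. Proof of Proposition 1

We have $|y|\le\frac12$ and $W\le\frac13$. Bernstein's inequality gives $|y'|\le\pi/2$ and $|y''|\le\pi^2/2$. Write $\vartheta(t)=2\pi f_ct$.

**Step 1: an exact identity.** For $|v|<1$, let
$$\Xi(v,\vartheta)=\tfrac\pi2|\sin\vartheta|\operatorname{sign}(v-\cos\vartheta).$$
The substitution $v'=\cos\vartheta$ shows that its Fourier series in $\vartheta$ is
$$v+\sum_{l\ge1}B_l(v)\cos l\vartheta,\qquad B_l(v)=\int_{-1}^1\operatorname{sign}(v-v')T_l(v')\,dv',$$
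where $T_l$ is the Chebyshev polynomial. Hence $B_l$ is a polynomial of degree $l+1$.

Let $v(t)$ have spectrum in $[-\frac12,\frac12]$ and $\sup|v|<1$. Then $B_l(v(t))\cos l\vartheta(t)$ has spectrum in $|f|\ge lf_c-(l+1)/2\ge1$, so $g_0$ removes it. The Fejér means of the series are bounded by $\pi/2$. They converge to $\Xi(v(t),\vartheta(t))$ outside the discrete zero set of the nonzero analytic function $v(t)-\cos\vartheta(t)$. Dominated convergence gives
$$g_0*\Xi\big(v(\cdot),\vartheta(\cdot)\big)=v.$$

Let $\operatorname{clip}(v)=\frac12\int_{-W}^W\operatorname{sign}(v+v')dv'$, which is $v$ truncated to $[-W,W]$. Put $\zeta(t)=\operatorname{clip}(y(t)-\cos\vartheta(t))$. Applying the last identity to $y+v'$ and integrating over $|v'|\le W$ yields
$$g_0*\big(|\sin\vartheta|\,\zeta\big)=\frac{2W}{\pi}\,y.\tag{A1}$$

**Step 2: regularity of $\zeta$.** Where $|\sin\vartheta|\le\frac12$, we have $|\cos\vartheta|>\frac12+W$, so $\zeta=-W\operatorname{sign}\cos\vartheta$. On the remaining interval of each half period, $|(y-\cos\vartheta)'|\ge\pi f_c-\pi/2\ge3\pi/2$. Thus, in each half period, $\zeta$ is unsaturated on a single interval of length at most $W$.

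It follows that $\zeta'$ is bounded and has variation at most $C$ on every unit interval. The same holds for $|\sin\vartheta|'$. Fix $t$ and put
$$F_1(s)=g_0(t-s)\zeta(s),\qquad F_2(s)=F_1(s)|\sin\vartheta(s)|.$$
Since $g_0$ is a Schwartz function, $F_1'$ and $F_2'$ have total variation at most $C$.

A second difference of $F_1$ with step $1/r$ equals $1/r$ times the integral of a hat function against $dF_1'$, and these hat functions sum to one. Also, the Fourier transform of $F_2$ is bounded by $C/f^2$. Using Poisson summation for $F_2$, we obtain
$$\sum_n\big|F_1(\tfrac{n+1}r)-2F_1(\tfrac nr)+F_1(\tfrac{n-1}r)\big|\le\frac Cr,\qquad \Big|\frac1r\sum_nF_2(\tfrac nr)-\int F_2\Big|\le\frac C{r^2}.\tag{A2}$$

**Step 3: the selection pattern.** The first term of $\tilde v_n$ in (3) lies in $[\frac13,\frac23]$. By induction, $\tilde v_n\in[-\frac12,\frac32]$ and $|v_n|\le\frac12$. Define $u_n=v_n+\frac23v_{n-1}+\frac13v_{n-2}$ for $0\le n<M/2$, and extend it with period $M/2$. Then $|u_n|\le1$.

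The factorization $1-\frac43X+\frac13X^4=(1-X)^2(1+\frac23X+\frac13X^2)$ gives
$$\beta_n=\tfrac23|\sin\vartheta_n|-(u_n-2u_{n-1}+u_{n-2})+\lambda_n,\tag{A3}$$
where $\lambda_n$ has period $M/2$ and vanishes when $|\sin\vartheta_n|\ge\frac12$. Indeed, the periodic extension affects only $n\equiv0,1\pmod{M/2}$, and there $|\sin\vartheta_n|<\frac12$ because $M\ge14$.

**Step 4: bias.** Averaging each term of (1) gives $\mathbb Eq(v+\Delta U_n)=\operatorname{clip}(v)$. Hence
$$\mathbb Ez_n=\beta_n\zeta(n/r)+(1-\beta_n)Ws_n.$$
The sequences $(1-\beta_n)Ws_n$ and $\lambda_n\zeta(n/r)$ change sign under a shift by $M/2$, the latter by Step 2. Their frequencies, including all aliases, are therefore odd multiples of $f_c$, where $G_0$ vanishes. They do not contribute to $\hat x$.

Insert (A3), sum the term containing $u_n$ by parts, and apply (A2) and (A1). This gives
$$\Big|\frac1r\sum_ng_0(t-\tfrac nr)\mathbb Ez_n-\frac{4W}{3\pi}y(t)\Big|\le\frac C{r^2}.$$
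Thus $|\mathbb E\hat x(t)-x(t)|\le CA/(r^2W)$.

**Step 5: variance.** The $z_n$ are independent, with variance at most $\Delta^2/4=W^2/K^2$. They are deterministic unless $\zeta(n/r)$ is unsaturated, which happens for at most $1+rW$ samples per half period. Therefore
$$\mathbb E|\hat x(t)-x(t)|^2\le CA^2\Big(\frac1{r^4W^2}+\frac{1+rW}{r^2K^2}\Big).$$
Substituting $rW=K^{2/3}/3$ completes the proof. ∎

## Appendix B. Proof of Theorem 1

Let $(e_n)$ be a stationary sequence with spectral measure $\mu$, so that $\mathbb Ee_\ell e_0=\int_{[0,r)}e^{2\pi\mathrm jf\ell/r}d\mu$. Extend $\mu$ with period $r$. For compactly supported or Schwartz $g$, Parseval's identity in $t$ gives
$$r\int_0^{1/r}\mathbb E\Big|\sum_ng(t-\tfrac nr)e_n\Big|^2dt=\int_{\mathbb R}|rG|^2d\mu.\tag{B1}$$
From now on, we normalize $\sigma=1$.

### B.1 Upper bound

Almost every sample path has spectrum in $[-\frac12,\frac12]$. If $r\ge\max\{28,K^{2/3}\}$, we apply Proposition 1 with $A=\eta$.

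Otherwise, $1/(rK^2)\le28\Psi$. Take $H=1$, $W=\eta$, and $w_n=\Delta U_n$. Then $z_n-x(n/r)$ is white, is uncorrelated with $x$, and has variance at most $\eta^2/K^2$. Let $rG$ increase through smooth nonnegative functions to the indicator of $(-\frac12,\frac12)$. By (B1), the limiting TMSE is at most $\eta^2/(rK^2)$.

### B.2 Two lemmas

**Lemma 1.** *Let $p\le2/m$ be an even probability density on $[-\frac12,\frac12]$, with Fourier transform $\rho$. For $t>0$,*
$$\sum_{\ell\in\mathbb Z}\rho(\ell t)^2\le\frac2m\Big(1+\frac1t\Big),\qquad |\rho(t)|\le e^{-c\min\{t^2,1\}},$$
*where $c$ depends only on $m$.*

*Proof.* If $F$ has density $p$, then $tF$ modulo one has density at most $B=\frac2m(1+1/t)$. Parseval's identity gives the first bound. With probability at least $\frac12$, this variable is at distance at least $1/(4B)$ from any prescribed point of the circle. Hence $1-|\rho(t)|\ge\frac12(1-\cos\frac\pi{2B})$, which gives the second bound. ∎

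The next lemma bounds how well a polynomial can approximate a saturating staircase. It is the source of the exponent in the lower bound.

**Lemma 2.** *Let $Q(v)=q(v+w)$ for some $w\in\mathbb R$, and let $\tau_1<\dots<\tau_K$ be its thresholds. The following hold with an absolute constant $c$.*

*(a) Let $N\ge8$ be an integer and $o=Q(\frac14)-Q(-\frac14)$. Every polynomial $P$ of degree at most $N$ satisfies*
$$\int_{-7/8}^{7/8}(Q-P)^2\ge c\,\frac{o^2}{K^2}\min\Big\{1,\frac{K^{2/3}}N\Big\}.$$
*If $K\Delta\ge1$, then $K^{2/3}$ may be replaced by $K$.*

*(b) Let $R\ge1$, $\nu=1+R^{-2}$, and $\omega_R=\sqrt{\ln(1+K^{4/3}/R^2)}$. Every polynomial $P$ of degree at most $R^2$ satisfies*
$$\int(Q-P)^2\phi\ge c\,\Delta^2\omega_R\,\bar\phi,\qquad \bar\phi=\frac1K\sum_i\phi(\tau_i)^\nu.$$

*Proof.* We construct finite differences of $Q$ supported on sets so thin that a polynomial cannot concentrate there. In (a), set $R=N$. In each part, let $\delta^2$ be the integral to be bounded. Let $\varepsilon\le\frac18$ be a small absolute constant.

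Call a set $Z$ *thin* if it meets every interval $I$ of length $1/R$ in measure at most $6\varepsilon/R$. A smooth function $F$ satisfies $\sup_IF^2\le2R\int_I(F^2+R^{-2}F'^2)$. Hence, for any union $J$ of nonoverlapping such intervals,
$$\int_{Z\cap J}F^2\le12\varepsilon\int_J(F^2+R^{-2}F'^2).\tag{B2}$$

The first difference is
$$\mathcal D_1Q(v)=Q(v+h_1)-Q(v-h_1),\qquad h_1=\varepsilon\min\{\Delta,1/R\}.$$
It equals $\Delta$ within distance $h_1$ of a threshold and zero elsewhere. Its support is thin, because $2h_1(2+1/(R\Delta))\le6\varepsilon/R$.

When $\Delta\le\varepsilon/R$, we also use
$$\mathcal D_2Q(v)=Q(v+h_2)-2Q(v)+Q(v-h_2),\qquad h_2=\Delta\Big\lfloor\frac{\varepsilon}{R\Delta}\Big\rfloor\in\Big[\frac\varepsilon{2R},\frac\varepsilon R\Big].$$
Since $h_2$ is a multiple of $\Delta$, this difference vanishes at distance more than $h_2$ from $\{\tau_1,\tau_K\}$. Its support is therefore thin. Counting thresholds shows that
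$$|\mathcal D_2Q|\ge\min\{h_2/2,K\Delta\}\quad\text{on }(\tau_1-\tfrac{h_2}2,\tau_1)\text{ and on }(\tau_K,\tau_K+\tfrac{h_2}2).\tag{B3}$$
Below, $u=\mathcal D_lQ$ and $\tilde P=\mathcal D_lP$, where $l\in\{1,2\}$.

*Part (a).* Let $K'$ be the number of thresholds in $[-\frac14,\frac14]$. Then $o\le K'\Delta$, and we may assume $K'\ge1$. Let $I_1=[-\frac12,\frac12]$ and $I_2=[-\frac34,\frac34]$, and write $\|\cdot\|_I$ for the $L^2(I)$ norm.

The Legendre expansion on $I_2$ gives
$$\int_{I_2}(\tfrac9{16}-v^2)\tilde P'^2\le N(N+1)\int_{I_2}\tilde P^2,$$
so $\|\tilde P'\|_{I_1}\le CN\|\tilde P\|_{I_2}$. Also, $\|u-\tilde P\|_{I_2}\le4\delta$. Applying (B2) to $\tilde P$ on the support of $u$ yields
$$\|u\|_{I_1}\le4\delta+C\sqrt\varepsilon\,\big(\|u\|_{I_2}+4\delta\big).$$
For small $\varepsilon$, we conclude that
$$\|u\|_{I_2}\le5\|u\|_{I_1}\quad\Longrightarrow\quad\delta\ge c\|u\|_{I_1}.\tag{B4}$$

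The thresholds are equally spaced and one lies in $[-\frac14,\frac14]$. Hence $[-1,1]$ contains at most 20 times as many of them as $[-\frac38,\frac38]$. So (B4) applies to $\mathcal D_1Q$ and gives
$$\delta^2\ge c\Delta^2K'\min\{\Delta,1/N\}\ge c\frac{o^2}{K^2}\min\{K\Delta,K/N\}.$$
This proves the claim for $K\Delta\ge1$. With $\omega=\min\{1,K^{2/3}/N\}$, it also proves the general claim when $K\Delta\ge\varepsilon\omega$.

If $K\Delta<\varepsilon\omega$, then $\Delta\le\varepsilon/N$ and $\mathcal D_2Q$ is supported in $I_1$. By (B3) and (B4),
$$\delta^2\ge c\min\{N^{-3},K^2\Delta^2/N\}\ge c\Delta^2\omega.$$
The last step uses $N^{-3}\ge\omega^3/K^2\ge\Delta^2\omega$ and $K^2/N\ge\omega$. Since $\Delta\ge o/K$, part (a) follows.

*Part (b).* Write $\|F\|^2=\int F^2\phi^\nu$. For $|h|\le1/R$, we have $(v+h)^2\le\nu v^2+2$, so $\phi(v)^\nu\le e\,\phi(v+h)$. Thus $\|u-\tilde P\|\le C\delta$.

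The function $F=\tilde P\phi^{\nu/2}$ is a combination of scaled Hermite functions of order at most $R^2$. Their derivative recurrence gives $\int F'^2\le CR^2\int F^2$. By (B2), $\|u\|\le C\delta+C\sqrt\varepsilon(\|u\|+C\delta)$. Hence $\delta\ge c\|u\|$ for small $\varepsilon$.

For $\mathcal D_1Q$, integrate on the side of each threshold facing the origin. This gives
$$\delta^2\ge c\Delta^2\min\{K\Delta,K/R\}\bar\phi.$$
Put $X=K^{2/3}/R$, so that $\omega_R\le X$. The claim follows if $K\Delta\ge\varepsilon\omega_R$.

Otherwise, $\Delta\le\varepsilon/R$, and we use $\mathcal D_2Q$. If all thresholds have the same sign, then $\phi^\nu\ge c\bar\phi$ on one of the intervals in (B3). If they do not, then $|v|\le K\Delta+1$ on both intervals, so $\phi^\nu\ge ce^{-\omega_R^2/2}$ there. In either case,
$$\delta^2\ge c\,\frac{\min\{R^{-3},K^2\Delta^2/R\}}{\sqrt{1+X^2}}\,\bar\phi.$$
Finally,
$$R^{-3}=\frac{X^3}{K^2}\ge\frac{\Delta^2X^3}{\omega_R^2}\ge c\Delta^2\omega_R\sqrt{1+X^2},\qquad \frac{K^2}R\ge\omega_R\max\{1,X\}.$$
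Here we used $\omega_R\le X$, and $\omega_R^3\le CX^2$ for $X\ge1$. ∎

### B.3 Lower bound

Constants may now depend on $m$. Fix a system. Truncating the series (2) changes the TMSE for a given input arbitrarily little, and the input constructed below does not depend on $g$. We may therefore assume that $g$ has compact support. Put
$$\mathcal G=\int_{-1/2}^{1/2}|rG|^2df.$$

We use the following consequence of (B1). Let $e_n=\alpha_n\xi_n$ be a product of independent stationary sequences, and suppose that the spectral measure of $\xi$ dominates a density $\mu(f)$. The spectral measure of $e$ is the circular convolution of those of the factors. That of $\alpha$ has total mass $\mathbb E\alpha_0^2$ and an atom at zero of mass at least $(\mathbb E\alpha_0)^2$. Thus the quantity (B1) is at least
$$\mathcal G\max\Big\{\mathbb E\alpha_0^2\,\inf_{f\in\mathbb R}\mu(f),\ \ (\mathbb E\alpha_0)^2\inf_{|f|\le1/2}\mu(f)\Big\}.\tag{B5}$$

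**Step 1: a hard input.** Let $S_0=\min\{S,1\}$. Choose $\theta\ge0$ and a partition of the band into symmetric sets $E_1,E_2$ such that
$$\int_{E_1}S_0=\int_{E_2}S_0=\frac m2,\qquad |H|\le\theta\text{ on }E_1,\qquad |H|\ge\theta\text{ on }E_2.$$
The probability densities $p_l=\frac2mS_0\mathbb 1_{E_l}$ are at most $2/m$. Let $\rho$ be the Fourier transform of $p_2$, and let $d\ge3$ be an integer, depending only on $m$, to be fixed in Step 3.

Take independent variables $F\sim p_1$, $F_1,\dots,F_d\sim p_2$, a uniform phase $\Theta$, and $Z$ uniform on the unit sphere of $\mathbb C^d$. Define
$$x_1(t)=\frac{\sqrt m}4\cos(2\pi Ft+\Theta),\qquad x_2(t)=\sqrt{\frac md}\,\operatorname{Re}\sum_{i=1}^d\frac{\theta Z_i}{H(F_i)}e^{2\pi\mathrm jF_it},$$
with $x_2=0$ if $\theta=0$. Both processes are stationary, zero-mean, and bounded by one. Their PSDs satisfy $S_l\le S_0\mathbb 1_{E_l}$.

Let $x_3$ be a tone of constant amplitude, random frequency, and uniform phase, with PSD $2S-(S_1+S_2)/2$. Its power is at most 2, so its amplitude is at most 2. Choosing $x_1,x_2,x_3$ with probabilities $\frac14,\frac14,\frac12$ gives an input in $\mathcal X(S,2)$. Its TMSE is at least $(D_1+D_2)/4$, where $D_l$ denotes, in this subsection, the TMSE for $x_l$.

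Since $\Psi$ and the minimum in (6) are at most one, we may assume $D_1<m/256$. This excludes $\theta=0$, for which $D_1\ge m/32$. Rescale $H,w,\Delta,g$ so that $\sqrt m\,\theta=1$. The filtered inputs then satisfy $|y_1|\le\frac14$ and
$$y_2(t)=d^{-1/2}\operatorname{Re}\sum_iZ_ie^{2\pi\mathrm jF_it}.$$
Write $Q_n(v)=q(v+w_n)$ and $o=Q_0(\frac14)-Q_0(-\frac14)$.

**Step 2: recovering $x_1$ requires a large gain.** For the input $x_1$,
$$\mathbb E[z_ne^{-\mathrm j\Theta}\mid F]=a(F)e^{2\pi\mathrm jFn/r},\qquad|a(F)|\le\tfrac12\mathbb Eo.$$
The bound follows by subtracting the midpoint of the range of $Q_n$ on $[-\frac14,\frac14]$. Multiply the error by $e^{-\mathrm j(\Theta+2\pi Ft)}$ and average over $t$, $\Theta$, and $w$. Jensen's inequality gives
$$D_1\ge\mathbb E\big|a(F)\,rG(F)-\sqrt m/8\big|^2.$$
Hence $\sqrt{D_1}\ge\sqrt m/8-\frac12\mathbb Eo\,\sqrt{2\mathcal G/m}$, and so
$$\mathcal G\,\mathbb Eo^2\ge m^2/128.\tag{B6}$$

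**Step 3: the distortion of $x_2$ has a white component.** The density of $y_2(t)$ is proportional to $(1-v^2)^{d-3/2}$. Let $P_k$ be its orthonormal (Gegenbauer) polynomials, let $\Gamma_k=P_k/P_k(1)$, and expand
$$Q_n=\sum_k\alpha_k(w_n)P_k.$$
Given the frequencies and the dither, the terms of degree $k$ in $\hat x$ are spherical harmonics of degree $k$ in $Z$, while $x_2$ has degree one. The contributions of the sequences $\alpha_k(w_n)P_k(y_2(n/r))$, $k\ge2$, are therefore orthogonal parts of the error.

By the addition formula for spherical harmonics, the autocorrelation of $P_k(y_2(n/r))$ at lag $\ell$ is
$$\mathbb E\,\Gamma_k\Big(\frac1d\sum_i\cos\frac{2\pi F_i\ell}r\Big).$$
The same formula shows that $\Gamma_k(\frac1d\sum_i\cos\varphi_i)$ is positive definite on the $d$-dimensional torus. It equals one at the origin, so it is the characteristic function of a random vector $J\in\mathbb Z^d$. Taking $J$ independent of the frequencies, the spectral measure of $P_k(y_2(n/r))$ is the law of $\sum_iJ_iF_i$ modulo $r$.

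We use the classical estimate [16, Sec. 7.33]
$$|\Gamma_k(\cos\gamma)|\le\min\{1,\,C_d(k\gamma)^{1-d}\},\qquad0<\gamma\le\pi/2.$$
If $\cos\gamma=1-(1-\cos\varphi)/d$ and $|\varphi|\le\pi$, then $2|\varphi|/(\pi\sqrt d)\le\gamma\le\pi/2$. Fourier inversion gives, for every integer $l$,
$$\mathbb P(J_i=l)\le\frac1{2\pi}\int_{-\pi}^\pi\Big|\Gamma_k\Big(1-\frac{1-\cos\varphi}d\Big)\Big|d\varphi\le\frac{C_d}k.$$
Hence there is an integer $N$ with $8\le N\le C_dr$ such that, for $k>N$, all $|J_i|$ are at least $r$ with probability at least $\frac12$.

For such $J$, apply Lemma 1, using the Cauchy–Schwarz inequality on two of the factors:
$$\sum_{\ell\ne0}\prod_{i=1}^d|\rho(J_i\ell/r)|\le\frac4m\,e^{-c(d-2)}.$$
Fix $d$ so that this is at most $\frac12$. The conditional density of $\sum_iJ_iF_i$ modulo $r$ is then at least $1/(2r)$. Thus, for $k>N$, the spectral measure dominates the constant $1/(4r)$. By (B5),
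$$D_2\ge\frac{\mathcal G}{4r}\,\mathbb E\sum_{k>N}\alpha_k(w_0)^2.$$

**Step 4: conclusion.** The last sum is the squared distance of $Q_0$ from the polynomials of degree at most $N$, for a weight bounded below on $[-\frac78,\frac78]$. Lemma 2(a) and (B6) give
$$D_2\ge\frac{c\,\mathcal G\,\mathbb Eo^2}{rK^2}\min\Big\{1,\frac{K^{2/3}}r\Big\}\ge c\Psi.$$
This proves (5).

The variable $y_2(0)$ has support $[-1,1]$ and is independent of $w_0$. Absence of overload therefore forces $2^{b-1}\Delta\ge1$, and so $K\Delta\ge1$. The second statement of Lemma 2(a) then gives (6). ∎

## Appendix C. Proof of Theorem 2

### C.1 Upper bound

Suppose first that $r<56$ or $K^{2/3}>r/2$, so that $1/(rK^2)\le56\Psi$. Use the i.i.d. system of Appendix B.1 with $W=2\sqrt\Lambda$. The granular error contributes at most $C\Lambda/(rK^2)$. The clipping error has power at most $Ce^{-W^2/2}=C(2^br)^{-2}$, and by (B1) the recovery filter does not amplify it. This proves the bound in this case.

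Otherwise, use the system (4) designed for twice the Nyquist rate, that is, for oversampling ratio $r/2$, with $A=4\sqrt\Lambda$. Fix $t$, put $L=(2^br)^4$, and define
$$\tilde x(s)=x(s)\operatorname{sinc}\big((s-t)/L\big),\qquad\operatorname{sinc}v=\frac{\sin\pi v}{\pi v}.$$
This function has spectrum in $[-1,1]$, and $\tilde x(t)=x(t)$.

By Rice's formula, the mean number of crossings of a level $v$ per unit time is $\pi^{-1}(\mathbb Ex'^2)^{1/2}e^{-v^2/2}\le e^{-v^2/2}$. Hence $\mathbb P(\sup_{[0,1]}|x|>v)\le Ce^{-v^2/2}$. A union bound over unit intervals gives
$$\mathbb P(\sup|\tilde x|>A)\le C\sum_{k\ge0}e^{-A^2\max\{1,k/L\}^2/2}\le CLe^{-A^2/2}=C/L.$$
The system output is always bounded by $CA$. By Proposition 1 and the Cauchy–Schwarz inequality, the mean-squared error at time $t$ for the input $\tilde x$ is at most
$$CA^2(\Psi+L^{-1/2})\le CA^2\Psi.$$

Now run the system on $x$ and $\tilde x$ with the same dither. The quantizer is monotone and bounded by $W$, and its average over $U_n$ is 1-Lipschitz. Thus
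$$\mathbb E|z_n-\tilde z_n|^2\le2W\,\mathbb E|y(n/r)-\tilde y(n/r)|\le CW|n/r-t|/L.$$
By Minkowski's inequality, the two outputs at time $t$ differ in mean square by at most $CA^2/(WL)\le CA^2\Psi$. This proves the upper bound.

### C.2 Lower bound

Fix a system with compactly supported $g$ and TMSE $D$. The expression in parentheses in (7) is at most $C/(rK)$, so we may assume
$$D<\min\{m/8,\ 1/(rK)\}.$$
Take $S_0,E_1,E_2,\theta,p_2,\rho,\mathcal G$ from Appendix B.3. If $\theta=0$, then $D\ge m/2$. So $\theta>0$, and we rescale to $\theta^2=2/m$.

Split $x=x_a+x_b$ into independent Gaussian processes, where $x_b$ has PSD $\theta^2|H|^{-2}S_0\mathbb 1_{E_2}\le S$. The filtered version $\xi$ of $x_b$ has PSD $p_2$ and unit variance. Absorb the filtered version $y_a$ of $x_a$ into the dither by setting
$$Q_n(v)=q\big(v+y_a(n/r)+w_n\big).$$
Let $\tau_i$ be the thresholds of $Q_0$, and let $\alpha_k$ be its coefficients in the orthonormal Hermite basis. Define
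$$a=\mathbb E\alpha_1=\Delta\,\mathbb E\sum_i\phi(\tau_i),\qquad\chi=\frac a{K\Delta}.$$

**Step 1: two spectral bounds.** Since $\mathbb E[\xi(0)\mid y(0)]=y(0)/\mathbb Ey(0)^2$, the projection of $z_n$ onto the closed linear span of $x$ is $a\,y(n/r)$. Projecting the error onto this span and applying Jensen's inequality in $t$ gives
$$D\ge\int|1-a\,rGH|^2S.$$
Restricting the integral to $E_1$ and replacing $S$ by $S_0$ yields $\sqrt D\ge\sqrt{m/2}-a\sqrt{2\mathcal G/m}$. Hence $a^2\mathcal G\ge m^2/16$.

Given $x_a$ and $w$, the Hermite terms of orders $k\ge2$ are orthogonal parts of the error. The $k$th Hermite polynomial of $\xi(n/r)$ has autocorrelation $\rho(\ell/r)^k$. Its spectral density $\mu_k$ is the $r$-periodization of the convolution power $p_2^{*k}$.

For $|t|\le\frac13$ and $|f|\le\frac12$, we have $\rho(t)\ge\cos\pi t$ and $\cos2\pi ft\ge\frac12$. Using Lemma 1 and $\int\rho^2\le2/m$, we obtain, for $|f|\le\frac12$,
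$$\mu_k(f)\ge\int\rho(t)^k\cos(2\pi ft)\,dt\ge\frac12\int_{-1/3}^{1/3}\cos^k(\pi t)\,dt-\frac2me^{-c(k-2)}\ge\frac c{\sqrt k}$$
whenever $k\ge k_0$, where $k_0\ge2$ depends only on $m$.

Next, let $R=C_1\max\{r,\sqrt\Lambda\}$, with $C_1\ge2$ large enough in terms of $m$. For $k>R^2$, Lemma 1 gives
$$\sum_{\ell\ne0}|\rho(\ell/r)|^k\le\sum_{\ell\ne0}e^{-ck\ell^2/r^2}+\frac{4r}me^{-c(k-2)}\le\frac12.$$
Thus $\mu_k\ge1/(2r)$ everywhere. The two parts of (B5) now yield
$$D\ge\frac c{a^2}\sum_{k\ge k_0}\frac{(\mathbb E\alpha_k)^2}{\sqrt k},\qquad D\ge\frac c{ra^2}\,\mathbb E\sum_{k>R^2}\alpha_k^2.\tag{C1}$$

**Step 2: the thresholds must be spread out.** We show that
$$\chi\le C/\sqrt\Lambda.\tag{C2}$$
The function
$$\mathbb EQ_0(v+\xi(0))=\sum_k\mathbb E\alpha_k\,\frac{v^k}{\sqrt{k!}}$$
is bounded by $K\Delta/2$. By (C1) and the Cauchy–Schwarz inequality, its terms with $k\ge k_0$ sum to at most $Ca\sqrt D\,e^{v^2}$ in magnitude. Since $D<1/(rK)$, this is at most $Ca$ for $|v|\le\sqrt\Lambda/2$.

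The remaining polynomial has degree below $k_0$ and derivative $a$ at zero. Bernstein's inequality at the center of this interval gives
$$a\le\frac{2k_0}{\sqrt\Lambda}\Big(\frac{K\Delta}2+Ca\Big).$$
This proves (C2) when $\Lambda$ exceeds a constant. Otherwise, (C2) follows from $\chi\le1$.

**Step 3: the second term of (7).** Apply Lemma 2(b) to the second bound in (C1). Jensen's inequality gives $\mathbb E\bar\phi\ge\chi^\nu$, so
$$D\ge\frac{c\,\omega_R}{rK^2}\,\chi^{\nu-2}\ge\frac{c\,\omega_R\sqrt\Lambda}{rK^2}.$$
Here we used (C2), $\sqrt\Lambda\le R$, and $R^{1/R^2}\le e$.

It remains to check that $\omega_R\ge c\,\omega_r$. If $\sqrt\Lambda\le r$, this follows from the concavity of $\ln(1+\cdot)$. Otherwise, $\ln r\le r^2/2\le\Lambda/2$, so $\Lambda\le2\ln(K+1)$. Then $K^{4/3}/R^2\ge cK$, and hence $\omega_R^2\ge c\ln(1+K^{4/3})\ge c\,\omega_r^2$.

**Step 4: the first term of (7).** We show that the ADC conveys little information about a small component of the input. Put $\epsilon=\sqrt\Lambda/(2^br)$, so that $\epsilon\le\min\{1,1/\sqrt\Lambda\}$. Split
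$$x=x^{(1)}+\epsilon x^{(2)}$$
into independent Gaussian processes, where $x^{(2)}$ has PSD $S_0\mathbb 1_{E_1}$.

The filtered version of $\epsilon x^{(2)}$ has standard deviation $s\le\epsilon$. The filtered version $y^{(1)}$ of $x^{(1)}$ has variance at least one, so $V=y^{(1)}(0)+w_0$ has a 1-Lipschitz density $p_V$. Let $\bar p$ be the density of $y(0)+w_0$, and let $t_i$ be the thresholds of $q$. Then
$$\sum_i\bar p(t_i)=K\chi,\qquad p_V(t_i-sv)\le\bar p(t_i)+s(1+|v|).$$

The output $z_0$ is determined by $K$ comparisons. Let $\mathcal H$ denote entropy, $\mathrm h$ the binary entropy function, and $\Phi$ the normal distribution function. Subadditivity and (C2) give
$$\mathcal H(z_0\mid x^{(1)},w)\le s\sum_i\int\mathrm h(\Phi(v))\,p_V(t_i-sv)\,dv\le CK\epsilon(\chi+\epsilon)\le\frac Cr.$$
If $s=0$, this entropy is zero.

On $[0,T]$, the signal $\hat x$ depends on $rT+O(1)$ samples. The pair $(x^{(1)},w)$ is independent of $x^{(2)}$. Therefore $(\hat x-x^{(1)})/\epsilon$ reproduces $x^{(2)}$ with average distortion $D/\epsilon^2$ and with mutual information at most $C$ per unit time, as $T\to\infty$.

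By the Kolmogorov–Pinsker formula [17, Sec. 4.5], a stationary Gaussian process with PSD $S'$ has minimum distortion $\int\min\{S',\lambda\}$ at information rate $\frac12\int\ln^+(S'/\lambda)$. Here $S'=S_0\mathbb 1_{E_1}$ is at most one and has integral $m/2$. It is therefore at least $m/4$ on a set of measure at least $m/4$. A rate of at most $C$ forces $\lambda\ge c$, and thus a distortion of at least $c$. Hence
$$D\ge c\epsilon^2\ge\frac{c\Lambda}{r^2K^2}.$$
Averaging this bound with that of Step 3 proves (7). ∎
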